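# Data-Driven Unknown Input Reconstruction for Stable MIMO Systems with Sharp Noise Gain Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strongly measurement noise must be amplified when the unknown input of a stable, left-invertible, linear time-invariant (LTI) system is reconstructed from its output. Without noise, convergent reconstruction is possible exactly when all invariant zeros are stable. We quantify this property by a condition number $\kappa$ of the transfer matrix on $|z|\ge1$, taken after the inherent delay is removed. For systems of order $n\ge2$ with unit $H_\infty$ norm and any number of inputs and outputs, we prove that the worst case of the optimal noise gain has exact order $n^{(\kappa^2-1)/2}$ for every fixed $\kappa>1$. For $\kappa\ge\sqrt2$, it equals $\binom{n+\kappa^2-1}{n}^{1/2}$ up to a factor $8\min\{n,\kappa^2\}^{1/4}$. The upper bound does not depend on the pole locations. It is met by a recursive estimator that is built from one exact, persistently exciting record and accepts any initial guess. The lower bound holds for all estimators, including nonlinear ones, and for every fixed delay.

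## I. Introduction

A single persistently exciting record describes all trajectories of a given length of a controllable LTI system [1]. Hankel matrices can therefore replace a model in left inversion, the recovery of an unknown input from the output it causes. Data-driven inverses were developed in [2], [3], following the model-based theory of stable inversion [4].

Breukelman, Shinohara, Lee and Sandberg [5] gave a data-driven estimator for multiple-input multiple-output (MIMO) systems. It converges from every initial guess if and only if all invariant zeros lie strictly inside the unit circle. Related work tests the stability of zero dynamics from data [6] and reconstructs periodic inputs from noise-free data [7]. Noise is left open in [5].

With noise, the basic question is whether the zeros remain the right criterion: *if a system is far from having an unstable zero, can its input be reconstructed accurately?* For square systems the answer is yes, because the inverse is unique and its norm is the reciprocal of that distance. With more outputs than inputs, the pointwise pseudoinverse is generally not causal, and this argument fails.

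In function theory, the question is the quantitative matrix corona problem [8]. With $m$ inputs and condition number $\kappa$, the estimate in [9] has order $m\kappa^{m+1}\log\kappa$. Treil [10] showed that exponential growth in $m$ is unavoidable in general, even with $m+1$ outputs. These results allow arbitrary system order. For state-space models, the analogous Gramian bound in terms of the distance to uncontrollability is exponential in the controllability index [11]. To our knowledge, the dependence of the optimal noise gain on the system order has not been determined.

This paper contributes the following, for stable systems.

1. We determine the worst case of the optimal noise gain in terms of the order $n$ and the condition number $\kappa$. For fixed $\kappa>1$ it is polynomial in $n$, with exponent exactly $(\kappa^2-1)/2$, uniformly over poles and input and output dimensions.
2. We give a recursive least-squares estimator over exact Hankel data that attains the optimal noise gain of each system.
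3. We construct lossless systems without invariant zeros that attain the exponent. Logarithmically many inputs suffice to approach it, and no fixed delay lowers it.
4. We show that the same exponent governs finite-horizon inversion at arbitrary order, and the model accuracy needed for reconstruction without delay.

The closest earlier work is that of Treil and Wick [12], who bound left inverses through the curvature of the range of the transfer matrix. We adopt this viewpoint. Combining their theorem with Lemma 3 below would give a polynomial bound with twice the correct exponent. We obtain the correct one from Talenti's level-set method [13], in the form developed by Nicola and Tilli [14] and Kulikov [15].

*Outline:* Section II defines the noise gain and the condition number. Section III presents the estimator and the main theorem, and proves the upper bounds. Section IV constructs the extremal systems, and Section V concludes.

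*Notation:* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for induced matrix norms and $\ell_2$ norms of signals. The vector $u_{0:t}$ stacks $u_0,\dots,u_t$, and $\|\zeta\|_X^2=\zeta^\top X\zeta$. The open unit disc is $\mathbb D$, its boundary is $\mathbb T$, and $\langle F\rangle$ is the mean of $F$ over $\mathbb T$. Area measure is $d^2\lambda$, and $\partial,\bar\partial$ are the Wirtinger derivatives. For real $\beta>0$, we set $\binom{n+\beta}{n}=\prod_{j=1}^n(1+\beta/j)$.

## II. Preliminaries

### A. Model-Based Inversion and Noise Gain

Consider the system
$$
\boldsymbol S:\qquad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k, \tag{1}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. In the variable $\lambda=1/z$, its transfer matrix is
$$G(\lambda)=D+\lambda C(I-\lambda A)^{-1}B.$$
For $x_0=0$ we have $y_{0:t}=\mathcal I_tu_{0:t}$, where $\mathcal I_t$ is the block Toeplitz invertibility matrix. The system is *invertible* if, for some $L$, the equation $\mathcal I_Lu_{0:L}=0$ implies $u_0=0$. The smallest such $L$ is the inherent delay $L_0$. The *invariant zeros* are the points $z$ at which $\begin{bmatrix}A-zI&B\\C&D\end{bmatrix}$ has rank below $n+m$.

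**Assumption 1.** The system $\boldsymbol S$ is minimal and invertible, and $A$ is Schur stable.

Online we measure $\tilde y_k=y_k+v_k$, with arbitrary noise $v$. An *estimator with delay $L$* is any sequence of maps $\tilde y_{0:k+L}\mapsto\hat u_k$. It has *noise gain* $\gamma$ if there is a constant $c$ such that, for $x_0=0$ and all $u,v,t$,
$$
\|\hat u_{0:t}-u_{0:t}\|^2\le\gamma^2\|v_{0:t+L}\|^2+c. \tag{2}
$$
Let $\gamma_L(\boldsymbol S)$ be the smallest $\gamma$ such that, for $x_0=0$ and all $u,t$,
$$
\|u_{0:t}\|\le\gamma\,\|y_{0:t+L}\|. \tag{3}
$$
We set $\gamma_L(\boldsymbol S)=\infty$ if there is none.

**Lemma 1.** No estimator with delay $L$ has a noise gain below $\gamma_L(\boldsymbol S)$.

*Proof.* The inputs $\pm\alpha u$ with noises $\mp\alpha y$ both give $\tilde y=0$, and hence the same estimate. One of the two errors has norm at least $\alpha\|u_{0:t}\|$. Letting $\alpha\to\infty$ in (2) gives (3). ∎

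By the Toeplitz corona theorem [8], $\gamma_0(\boldsymbol S)$ is also the smallest $H_\infty$ norm of a causal stable left inverse of $G$. Our proofs do not use this fact.

### B. A Condition Number for the Invariant Zeros

We first remove the inherent delay, using an orthogonal version of Silverman's structure algorithm [16]. Put $G_0=G$. Let $P_j$ be the orthogonal projector onto $\operatorname{im}G_j(0)$, and define
$$
G_{j+1}(\lambda)=\big(P_j+\lambda^{-1}(I-P_j)\big)G_j(\lambda),\qquad G_\circ=G_{L_0}. \tag{4}
$$

**Lemma 2.** Under Assumption 1, $G_\circ$ is the transfer matrix of a system $\boldsymbol S_\circ$ with the same $A$ and $B$. Moreover:

- (i) $\|G_\circ\|_\infty=\|G\|_\infty$.
- (ii) $G_\circ(\lambda)$ is injective for all $|\lambda|\le1$ if and only if all invariant zeros of $\boldsymbol S$ satisfy $|z|<1$.
- (iii) $\gamma_L(\boldsymbol S)\le\gamma_0(\boldsymbol S_\circ)$ for all $L\ge L_0$.

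*Proof.* One step of (4) replaces $(C_j,D_j)$ by
$$\big(P_jC_j+(I-P_j)C_jA,\ \ D_j+(I-P_j)C_jB\big).$$
The factor in (4) is unitary on $\mathbb T$, which gives (i). The new output is $P_jy_k+(I-P_j)y_{k+1}$. Its energy up to time $t$ is at most $\|y_{0:t+1}\|^2$, which gives (iii).

For $0<|\lambda|\le1$, both $I-\lambda A$ and the factors in (4) are invertible. Thus $G_\circ(\lambda)$ loses rank exactly when $1/\lambda$ is an invariant zero. It remains to show that $G_\circ(0)$ is injective.

Suppose that a polynomial $u$ satisfies $G_{j+1}u=O(\lambda^k)$ with $k\ge1$. Then $G_ju=\lambda^k\eta+O(\lambda^{k+1})$ with $\eta\in\operatorname{im}G_j(0)$. Changing the coefficient of $\lambda^k$ in $u$ gives $G_ju=O(\lambda^{k+1})$ and leaves $u(0)$ unchanged. If $G_\circ(0)\xi=0$, then $L_0$ such steps produce $u$ with $u(0)=\xi$ and $Gu=O(\lambda^{L_0+1})$. Invertibility forces $\xi=0$. ∎

**Definition 1.** The condition number of $\boldsymbol S$ is
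$$
\kappa(\boldsymbol S)=\frac{\|G\|_\infty}{\min_{|\lambda|\le1}\sigma_{\min}(G_\circ(\lambda))}.
$$

This number depends only on the input-output behavior. By Lemma 2, it is finite exactly under the convergence condition of [5]. If $L_0=0$, then $1/\kappa(\boldsymbol S)$ is the relative $H_\infty$ distance from $G$ to the nearest complex transfer matrix with a zero in $1\le|z|\le\infty$. If the system is also square and $\|G\|_\infty=1$, then $\gamma_0(\boldsymbol S)=\kappa(\boldsymbol S)$.

### C. Data-Driven System Representation

Let $w_k=\operatorname{col}(u_k,y_k)$, and fix $N\ge n$ and $L\ge L_0$. Let $\mathcal H$ be the block Hankel matrix of depth $N+L+1$ of a recorded trajectory $w^d$.

**Assumption 2.** The record is noise-free, and its input is persistently exciting of order $n+N+L+1$. That is, the input Hankel matrix of this depth has full row rank.

By the fundamental lemma [1], $\operatorname{im}\mathcal H$ is then the set of all windows $w_{k-N:k+L}$ of trajectories of $\boldsymbol S$. Define the history $\zeta_k=w_{k-N:k+L-1}$. Select the submatrices $Z_-,Z_+,U_f,Y_\ell$ of rows of $\mathcal H$ for which $\mathcal Hg=w_{k-N:k+L}$ gives
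$$
Z_-g=\zeta_k,\qquad Z_+g=\zeta_{k+1},\qquad U_fg=u_k,\qquad Y_\ell g=y_{k+L}. \tag{5}
$$

## III. Data-Driven Input Reconstruction with Noisy Measurements

### A. Data-Driven Input Estimator Design

The estimator in [5] matches the estimated input history subject to exact output consistency. We penalize the output mismatch instead, and compute the weight on the history from data. Offline, find $\gamma$ and $X\succeq0$ such that
$$
Z_+^\top XZ_++U_f^\top U_f\preceq Z_-^\top XZ_-+\gamma^2Y_\ell^\top Y_\ell. \tag{6}
$$
Minimizing $\gamma^2$ is a semidefinite program. Online, start from any guess $\hat\zeta_{k_0}$ and iterate
$$
\begin{aligned}
\hat g_k&\in\arg\min_g\ \|Z_-g-\hat\zeta_k\|_X^2+\gamma^2|Y_\ell g-\tilde y_{k+L}|^2,\\
\hat u_k&=U_f\hat g_k,\qquad \hat\zeta_{k+1}=Z_+\hat g_k.
\end{aligned} \tag{7}
$$
This design combines standard ideas from dissipativity [17], its data-based verification [18], and $H_\infty$ filtering [19].

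**Proposition 1.** Under Assumptions 1 and 2, (6) is feasible for a given $\gamma\ge0$ if and only if $\gamma\ge\gamma_L(\boldsymbol S)$. In that case, for every trajectory, noise and initial guess,
$$
\sum_{k=k_0}^t|\hat u_k-u_k|^2\le\|\hat\zeta_{k_0}-\zeta_{k_0}\|_X^2+\gamma^2\sum_{k=k_0}^t|v_{k+L}|^2. \tag{8}
$$

*Proof.* Summing (6) along a trajectory that is at rest before time $0$, from $k=-L$ to $k=t$, gives (3).

Conversely, let $\gamma\ge\gamma_L(\boldsymbol S)$. Consider the trajectories on $k\le L-1$ that are at rest in the distant past. On this space the quadratic form
$$Q=\sum_{k<0}\big(\gamma^2|y_{k+L}|^2-|u_k|^2\big)$$
is nonnegative by (3). Let $V(\zeta)$ be its infimum subject to $\zeta_0=\zeta$. By controllability, $V$ is defined on all histories of $\boldsymbol S$. It is a nonnegative quadratic form, being the squared $Q$-distance to the subspace $\{\zeta_0=0\}$. Write $V(\zeta)=\|\zeta\|_X^2$ with $X\succeq0$.

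Since $N\ge n$, a history determines the state. Hence any trajectory with history $Z_-g$ can be continued by the last block of $\mathcal Hg$. It follows that
$$V(Z_+g)\le V(Z_-g)+\gamma^2|Y_\ell g|^2-|U_fg|^2,$$
which is (6).

Finally, let $g_k$ satisfy (5) for the true trajectory, and put $e=g_k-\hat g_k$. The cost in (7) at $g_k$ equals its minimum plus $\|Z_-e\|_X^2+\gamma^2|Y_\ell e|^2$. Applying (6) to $e$ gives
$$
\|\zeta_{k+1}-\hat\zeta_{k+1}\|_X^2+|u_k-\hat u_k|^2\le\|\zeta_k-\hat\zeta_k\|_X^2+\gamma^2|v_{k+L}|^2 .
$$
Summation proves (8). ∎

By (8), the error tends to zero from any initial guess whenever the noise is square summable. With $k_0=-L$, Lemma 1 shows that the smallest feasible $\gamma$ is the optimal noise gain among all estimators. The remaining question is how large this gain can be.

### B. Data-Driven Input Estimator Noise Gain Analysis

Let $\Sigma(n,\kappa)$ be the set of systems that satisfy Assumption 1 and have at most $n$ states, $\|G\|_\infty=1$ and $\kappa(\boldsymbol S)\le\kappa$. The numbers of inputs and outputs are arbitrary. Define
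$$
\gamma_L(n,\kappa)=\sup\{\gamma_L(\boldsymbol S):\ \boldsymbol S\in\Sigma(n,\kappa),\ L_0\le L\}.
$$
From now on, $\kappa>1$ and
$$
\beta=\kappa^2-1,\qquad
\Lambda(n,\beta)=\Big(1+\frac\beta n\Big)^n\Big(1+\frac n\beta\Big)^\beta,\qquad
\bar\gamma(n,\beta)=3\sqrt{\Big(1+\frac1\beta\Big)\Lambda(n,\beta)}.
$$

**Theorem 1.** For all integers $n\ge2$ and $L\ge0$, and all $\kappa>1$,
$$
\binom{n+\beta}{n}^{1/2}\le\gamma_L(n,\kappa)\le\bar\gamma(n,\beta). \tag{9}
$$
If $\kappa\ge\sqrt2$, the ratio of the two bounds is at most $8\min\{n,\beta\}^{1/4}$. Furthermore, $\gamma_L(n,\kappa)=\Theta(n^{(\kappa^2-1)/2})$ as $n\to\infty$ for fixed $\kappa$, and $\gamma_L(n,\kappa)=\Theta(\kappa^n)$ as $\kappa\to\infty$ for fixed $n$.

We prove the upper bound at the end of this section and the lower bound in Section IV. The theorem says that a fixed margin against unstable zeros limits noise amplification to a power of the order, however slow the poles are. That power is quadratic in $\kappa$, whereas square systems show no growth with $n$.

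Two consequences follow. The first needs no bound on the order.

**Corollary 1.** Let $t\ge2$. Every system in $\bigcup_n\Sigma(n,\kappa)$ with $L_0=0$ satisfies
$$1/\sigma_{\min}(\mathcal I_t)\le e^{\beta/2}\,\bar\gamma(t,\beta).$$
Some such system has $1/\sigma_{\min}(\mathcal I_t)\ge\binom{t+1+\beta}{t+1}^{1/2}$. Hence the worst case is $\Theta(t^{\beta/2})$ for fixed $\kappa$.

The second concerns an inexact offline description, such as a model fitted to noisy records.

**Corollary 2.** Let $n\ge2$.

- (i) Design (7) with the smallest $\gamma$ from data of a model $\hat{\boldsymbol S}\in\Sigma(n,\kappa)$, as in Section II-C. Apply it from $k_0=-L$ to a stable plant with $\|G-\hat G\|_\infty\le\varepsilon$. Then
$$
\|\hat u_{0:t}-u_{0:t}\|\le\bar\gamma(n,\beta)\big(\varepsilon\|u_{0:t+L}\|+\|v_{0:t+L}\|\big)+c,
$$
where $c$ accounts for the initial state and guess and does not depend on $u,v,t$.
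- (ii) There are two systems in $\Sigma(n,\kappa)$ with $L_0=0$, at $H_\infty$ distance at most $\sqrt2\binom{n+\beta}{n}^{-1/2}$, with the following property. Every estimator with delay $0$ has $\|\hat u_{0:t}-u_{0:t}\|\ge\|u_{0:t}\|/3>0$ on one of them, for some $u$ and $t$, although $v=0$ and $x_0=0$.

For fixed $\kappa$, the model accuracy needed for reconstruction without delay therefore scales as $n^{-\beta/2}$ in the worst case. Certifying that the zeros of such a system are stable needs only an accuracy of order $1/\kappa$.

We now prepare the proof. In Lemmas 3, 4 and 6, $G$ has a realization with Schur stable $A$ and satisfies
$$
\kappa^{-1}|\xi|\le|G(\lambda)\xi|\le|\xi|\qquad(|\lambda|\le1,\ \xi\in\mathbb C^m). \tag{10}
$$
The matrices
$$
G^\dagger=(G^*G)^{-1}G^*,\qquad\Pi=I-GG^\dagger,\qquad\Omega=\Pi G'G^\dagger
$$
are real analytic near $\overline{\mathbb D}$. Differentiation gives
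$$
\bar\partial G^\dagger=(G^*G)^{-1}G'^*\Pi=G^\dagger\Omega^*,\qquad\bar\partial\Pi=-\Omega^*,\qquad\partial\Pi=-\Omega. \tag{11}
$$
Thus $\Omega$ measures how fast the subspace $\operatorname{im}G(\lambda)$ turns. It vanishes for square systems. We measure it in the hyperbolic geometry of the disc:
$$
\omega=(1-|\lambda|^2)\|\Omega\|,\qquad d\mu=\frac{d^2\lambda}{\pi(1-|\lambda|^2)^2},\qquad\tilde\Delta=(1-|\lambda|^2)^2\partial\bar\partial .
$$
The condition number bounds $\omega$ pointwise, and the order bounds it in total.

**Lemma 3.** We have $\omega^2\le\beta$ on $\mathbb D$. If $G$ has a stable realization with at most $n$ states, then $\int_{\mathbb D}\omega^2d\mu\le n$.

*Proof.* Fix $\lambda\in\mathbb D$. The function $\eta\mapsto G\big(\frac{\eta+\lambda}{1+\bar\lambda\eta}\big)\xi$ is bounded by $|\xi|$. Its first two Taylor coefficients are $G(\lambda)\xi$ and $(1-|\lambda|^2)G'(\lambda)\xi$. Parseval's identity and (10) give
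$$
(1-|\lambda|^2)^2|G'\xi|^2\le|\xi|^2-|G\xi|^2\le\beta|G\xi|^2 .
$$
Since $\|GG^\dagger\|=1$, this implies $(1-|\lambda|^2)^2\|G'G^\dagger\|^2\le\beta$, and hence $\omega^2\le\beta$.

For the second claim, (11) gives
$$
\bar\partial\partial\log\det(G^*G)=\bar\partial\operatorname{tr}(G^\dagger G')=\operatorname{tr}(\Omega^*\Omega)\ge\|\Omega\|^2 .
$$
For a set $E$ of $m$ output indices, the corresponding minor of $G$ is $q_E/\det(I-\lambda A)$, where
$$
q_E(\lambda)=\det\begin{bmatrix}I-\lambda A&-\lambda B\\C_E&D_E\end{bmatrix}
$$
has degree at most $n$. Put $\varphi=\log\sum_E|q_E|^2$. By the Cauchy–Binet formula, $\varphi-\log\det(G^*G)$ is harmonic near $\overline{\mathbb D}$.

The function $\varphi$ is subharmonic on $\mathbb C$ and is at most $2n\log|\lambda|+O(1)$ at infinity. Its mean over $|\lambda|=r$ is therefore convex in $\log r$, with slope at most $2n$. By Green's formula, the slope at $r=1$ is $\frac2\pi\int_{\mathbb D}\partial\bar\partial\varphi\,d^2\lambda$. Hence
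$$
\int_{\mathbb D}\omega^2d\mu=\frac1\pi\int_{\mathbb D}\|\Omega\|^2d^2\lambda\le n. \qquad∎
$$

The next lemma is the standard curvature inequality for a quotient bundle.

**Lemma 4.** If $a$ is a holomorphic $\mathbb C^p$-valued function and $\epsilon>0$, then $\tilde\Delta\log(|\Pi a|^2+\epsilon)\ge-\omega^2$.

*Proof.* Put $H=|\Pi a|^2=a^*\Pi a$ and $\chi=a'-G'G^\dagger a$. By (11), $\partial(\Pi a)=\Pi\chi$ and $\bar\partial\chi=-G'G^\dagger\Omega^*a$. Therefore
$$
\partial H=(\Pi a)^*\chi,\qquad\bar\partial\partial H=|\Pi\chi|^2-|\Omega^*a|^2 .
$$
We have $|\partial H|^2\le H|\Pi\chi|^2$. Since $\Omega^*=\Omega^*\Pi$, we also have $|\Omega^*a|^2\le\|\Omega\|^2H$. Thus
$$
\partial\bar\partial\log(H+\epsilon)=\frac{|\Pi\chi|^2-|\Omega^*a|^2}{H+\epsilon}-\frac{|\partial H|^2}{(H+\epsilon)^2}\ge-\|\Omega\|^2. \qquad∎
$$

The following estimate removes all dependence on where $\omega$ is concentrated. It uses the hyperbolic isoperimetric inequality [20]: if an open set $E$ has smooth boundary and compact closure in $\mathbb D$, then
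$$
\Big(\int_{\partial E}\frac{|d\lambda|}{1-|\lambda|^2}\Big)^2\ge4\pi^2\mu(E)\big(1+\mu(E)\big). \tag{12}
$$

**Lemma 5.** For real $M\ge2$ and $\beta>0$, there is a constant $J\ge0$ with $\sqrt{1+J^2}\le3\sqrt{\Lambda(M,\beta)/\beta}$ and the following property. Let $0\le\omega\le\sqrt\beta$ and $\int\omega^2d\mu\le M$. Let $F$ be positive and real analytic near $\overline{\mathbb D}$, with $\tilde\Delta\log F\ge-\omega^2/2$. Then
$$
\int_{\mathbb D}\omega\,(1-|\lambda|^2)F\,d\mu\le J\langle F\rangle .
$$

*Proof.* Put $W=(1-|\lambda|^2)F$ and $s(\tau)=\mu\{W>\tau\}$. The function $W$ is real analytic, positive in $\mathbb D$ and zero on $\mathbb T$, so its level sets have measure zero. Hence $s$ is a continuous decreasing bijection from $(0,\max W]$ onto $[0,\infty)$.

By Sard's theorem, almost every $\tau$ is a regular value. At such a value the coarea formula gives
$$
-\pi s'(\tau)=\int_{W=\tau}\frac{|d\lambda|}{(1-|\lambda|^2)^2|\nabla W|}.
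$$
Since $\tilde\Delta\log(1-|\lambda|^2)=-1$, the divergence theorem gives
$$
\int_{W=\tau}|\nabla W|\,|d\lambda|=-4\pi\tau\int_{W>\tau}\tilde\Delta\log W\,d\mu\le4\pi\tau\Big(s+\tfrac12\min\{\beta s,M\}\Big).
$$
Multiply these two relations and apply the Cauchy–Schwarz inequality and (12). This yields
$$
s(1+s)\le-\tau s'(\tau)\Big(s+\tfrac12\min\{\beta s,M\}\Big). \tag{13}
$$

Define
$$
\psi(s)=\frac1{1+s}\exp\Big(\frac12\int_s^\infty\frac{\min\{\beta\sigma,M\}}{\sigma(1+\sigma)}\,d\sigma\Big).
$$
Inequality (13) says that the increasing function $\tau\mapsto\log\psi(s(\tau))$ has derivative at least $1/\tau$ almost everywhere. The increment of an increasing function is at least the integral of its derivative. Therefore $\tau/\psi(s(\tau))$ is nonincreasing.

To find its limit as $\tau\to0$, write $\lambda=re^{i\theta}$ and substitute $\xi=\tau/(1-r^2)$. Then $\tau\,d\mu=d\xi\,d\theta/2\pi$, and the condition $W>\tau$ becomes $\xi<F$. Dominated convergence gives $\tau s(\tau)\to\langle F\rangle$. Also, $s\psi(s)\to1$ as $s\to\infty$. The limit is thus $\langle F\rangle$, and
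$$
W\le\langle F\rangle\,\psi(s(W))\quad\text{on }\mathbb D. \tag{14}
$$

The map $\lambda\mapsto s(W(\lambda))$ carries $\mu$ to Lebesgue measure on $[0,\infty)$. Let $s_0=M/\beta$. Where $s(W)\le s_0$, use $\omega\le\sqrt\beta$. On the remaining set, use the Cauchy–Schwarz inequality. By (14), the claimed integral bound holds with $J=J_1+J_2$, where
$$
J_1=\sqrt\beta\int_0^{s_0}\psi\,ds,\qquad J_2^2=M\int_{s_0}^\infty\psi^2ds .
$$

It remains to bound these constants. Write $\Lambda=\Lambda(M,\beta)$. Direct integration shows that
$$
(1+s)^2\psi(s)^2=\begin{cases}\Lambda(1+s)^{-\beta},&s\le s_0,\\(1+1/s)^M,&s\ge s_0.\end{cases}
$$
Hence $J_1\le2\sqrt{\Lambda/\beta}$ and $J_2^2=\frac M{M-1}\big((1+\beta/M)^{M-1}-1\big)$. Put $h=M\beta/(M+\beta)$. The inequality $\log(1+x)\ge x/(1+x)$ gives $2h\le e^h\le(1+M/\beta)^\beta$. Consequently,
$$
1+J_2^2\le2\Big(1+\frac\beta M\Big)^{M-1}=\frac{2h}\beta\Big(1+\frac\beta M\Big)^M\le\frac\Lambda\beta .
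$$
Finally, $\sqrt{1+J^2}\le J_1+\sqrt{1+J_2^2}\le3\sqrt{\Lambda/\beta}$. ∎

The last lemma returns to the time domain. Its point is that the unobserved future output enters only through $\Omega$.

**Lemma 6.** If $G$ satisfies (10) and $\int\omega^2d\mu\le M$ with $M\ge2$, then $\|u_{0:t}\|\le\bar\gamma(M,\beta)\|\mathcal I_tu_{0:t}\|$ for all $u$ and $t$.

*Proof.* Let $x_0=0$, and set the input to zero after time $t$. Define
$$
f(\lambda)=\sum_{k=0}^tu_k\lambda^{t-k},\qquad y^-(\lambda)=\sum_{k=0}^ty_k\lambda^{k-t},\qquad a(\lambda)=C(I-\lambda A)^{-1}x_{t+1}.
$$
The functions $f$ and $a$ are holomorphic near $\overline{\mathbb D}$. On $\mathbb T$, the system equation reads $G\bar f=y^-+\lambda a$. Applying $G^\dagger$ and $\Pi$ gives
$$
\bar f=G^\dagger(I-\Pi)y^-+\lambda G^\dagger a,\qquad|\Pi a|=|\Pi y^-|\qquad\text{on }\mathbb T. \tag{15}
$$
Multiply the first identity by $f^\top$ and average over $\mathbb T$. With $L^2(\mathbb T)$ norms,
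$$
\|f\|^2\le\kappa\|f\|\,\|(I-\Pi)y^-\|+\big|\langle\lambda f^\top G^\dagger a\rangle\big|. \tag{16}
$$
Stokes' theorem and (11) give
$$
\langle\lambda f^\top G^\dagger a\rangle=\frac1{2\pi i}\oint_{\mathbb T}f^\top G^\dagger a\,d\lambda=\frac1\pi\int_{\mathbb D}f^\top G^\dagger\Omega^*\Pi a\,d^2\lambda .
$$

Let $F=\big((|f|^2+\epsilon)(|\Pi a|^2+\epsilon)\big)^{1/2}$. The last expression has modulus at most $\kappa\int\omega(1-|\lambda|^2)F\,d\mu$. Since $\log(|f|^2+\epsilon)$ is subharmonic, Lemma 4 shows that Lemma 5 applies to $F$. Letting $\epsilon\to0$ and using (15), we obtain
$$
\big|\langle\lambda f^\top G^\dagger a\rangle\big|\le\kappa J\langle|f|\,|\Pi y^-|\rangle\le\kappa J\|f\|\,\|\Pi y^-\| .
$$
Substitution in (16) yields
$$
\|f\|\le\kappa\big(\|(I-\Pi)y^-\|+J\|\Pi y^-\|\big)\le\kappa\sqrt{1+J^2}\,\|y^-\|\le\bar\gamma(M,\beta)\|y^-\| .
$$
By Parseval's identity, $\|f\|=\|u_{0:t}\|$ and $\|y^-\|=\|y_{0:t}\|$. ∎

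*Proof of Theorem 1, upper bound and comparison of the bounds.* Let $\boldsymbol S\in\Sigma(n,\kappa)$ and $L\ge L_0$. By Lemma 2, $G_\circ$ satisfies (10) and has a stable realization with at most $n$ states. Lemmas 2, 3 and 6 give
$$\gamma_L(\boldsymbol S)\le\gamma_0(\boldsymbol S_\circ)\le\bar\gamma(n,\beta).$$

Stirling's formula states that $x!=\sqrt{2\pi x}(x/e)^xe^{\vartheta}$ with $0<\vartheta<1/(12x)$, for real $x>0$. For $n\ge2$ and $\beta\ge1$, it gives
$$
\Lambda(n,\beta)\le e^{1/8}\sqrt{\frac{2\pi n\beta}{n+\beta}}\binom{n+\beta}n .
$$
The stated ratio follows because $3\sqrt2\,(2\pi)^{1/4}e^{1/16}<8$. Both $\Lambda(n,\beta)$ and $\binom{n+\beta}n$ are $\Theta(n^\beta)$ for fixed $\beta>0$, and $\Theta(\beta^n)$ for fixed $n$. Thus the asymptotic statements follow from (9). ∎

*Proof of Corollary 1, upper bound.* Let $\rho^2=t/(t+\beta)$. The matrix $G(\rho\lambda)$ satisfies (10). By a change of variables and Lemma 3, its value of $\int\omega^2d\mu$ is at most $\beta\,\mu(\rho\mathbb D)=\beta\rho^2/(1-\rho^2)=t$. It maps the input $\rho^ku_k$ to the output $\rho^ky_k$. Lemma 6 therefore gives $\rho^t\|u_{0:t}\|\le\bar\gamma(t,\beta)\|y_{0:t}\|$, and $\rho^{-t}\le e^{\beta/2}$. ∎

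*Proof of Corollary 2(i).* Regard $\tilde y$ as the response of $\hat{\boldsymbol S}$ to $u$ from rest, plus noise. This noise is the sum of $v$, $(G-\hat G)u$ and the square-summable free response of the plant. Apply (8) and Theorem 1. ∎

**Remark 1.** The bound on $\gamma_L$ does not use minimality, and it has a version for unstable plants. A stabilizing state feedback writes the trajectories from rest as $u=G_u\xi$ and $y=G_y\xi$, where $G_u$ and $G_y$ are stable of order at most $n$. Then (3) holds with $\gamma=\bar\gamma(n,\beta)\|G_u\|_\infty/\|G_y\|_\infty$, where $\kappa$ now bounds the condition number of $G_y$.

## IV. Extremal Examples

### A. A Lossless Delay Line

Choose integers $1\le d_1\le\dots\le d_m$, and put
$$
n_j=d_1+\dots+d_j,\qquad\nu_j=\frac{n_j}{d_j},\qquad a_j=\sqrt{\frac{\nu_j}{\nu_j+\beta}},\qquad b_j=\sqrt{\frac\beta{\nu_j+\beta}} .
$$
A signal travels along a line from tap $m$ to tap $1$. Tap $j$ mixes the incoming signal $r^j$ orthogonally with the input $u^j$:
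$$
\begin{bmatrix}s^j_k\\y^j_k\end{bmatrix}=\begin{bmatrix}a_j&b_j\\b_j&-a_j\end{bmatrix}\begin{bmatrix}r^j_k\\u^j_k\end{bmatrix},\qquad r^{j-1}_k=s^j_{k-d_j},\qquad r^m=0,\qquad y^0=r^0. \tag{17}
$$
This system has $m$ inputs, $m+1$ outputs and $n=n_m$ states, and its matrix $A$ is nilpotent. With unit delays, it is a finite section of the characteristic function of a weighted Bergman shift; see [21]. The use of a single redundant output to obtain large inverses goes back to [10].

**Lemma 7.** The system (17) belongs to $\Sigma(n,\kappa)$, has $L_0=0$, and has no invariant zeros. For $t=n-d_1$, there is a nonzero input whose response from rest satisfies
$$
\|u_{0:t}\|^2=\|y_{0:t}\|^2\prod_{j=1}^m\Big(1+\frac{\beta d_j}{n_j}\Big). \tag{18}
$$

*Proof.* Since $b_j\ne0$, the inputs can assign every $s^j_k$ freely, so the system is controllable. Suppose that all outputs vanish. Then $r^0\equiv0$, so the first delay segment is empty and $s^1\equiv0$. The relations $r^j=a_js^j+b_jy^j$ and $u^j=b_js^j-a_jy^j$ now show inductively that the whole state and input vanish. Hence the system is observable and has no invariant zeros.

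We next verify (10). Fix $0<|\lambda|\le1$ and consider complex amplitudes, with $r^{j-1}=\lambda^{d_j}s^j$. Put
$$\phi_j=\frac{|\lambda|^{-2d_j}-1}{d_j}\ge0.$$
By convexity of the exponential, $\phi_j$ is nondecreasing in $j$. Summing the energy balances of the taps gives
$$
|u|^2-|y|^2=\sum_{j=1}^md_j\phi_j|r^{j-1}|^2 . \tag{19}
$$
Thus $|y|\le|u|$, with equality on $\mathbb T$.

For the opposite bound, note that $\sqrt\beta\,y^j=\sqrt{\nu_j+\beta}\,r^j-\sqrt{\nu_j}\,s^j$. For every $\theta>0$ we have $|\xi-\eta|^2\ge(1-\theta^{-1})|\xi|^2+(1-\theta)|\eta|^2$. The choice $\theta=|\lambda|^{2d_j}(\nu_j+\beta)/\nu_j$ gives
$$
\beta|y^j|^2\ge(n_j\phi_j-\beta)\big(|r^{j-1}|^2-|r^j|^2\big).
$$
Sum over $j$ and add $\beta|y^0|^2=\beta|r^0|^2$. With $n_0\phi_0=0$, summation by parts and (19) yield
$$
\beta|y|^2\ge\sum_{j=1}^m(n_j\phi_j-n_{j-1}\phi_{j-1})|r^{j-1}|^2\ge\sum_{j=1}^md_j\phi_j|r^{j-1}|^2=|u|^2-|y|^2 .
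$$
So $|u|\le\kappa|y|$. By continuity this also holds at $\lambda=0$, which gives $L_0=0$.

Finally, apply to input $j$ a single pulse of height $c_j=b_j\prod_{i<j}a_i$ at time $n-n_j$. With $P=\prod_ja_j^2$, the input energy telescopes to $\sum_jc_j^2=1-P$. The pulses merge as they travel. At time $t$, the only signal left in the line is $s^1_t=\sum_jc_j^2=1-P$. Conservation of energy gives
$$\|y_{0:t}\|^2=(1-P)-(1-P)^2=P(1-P).$$
Since $a_j^{-2}=1+\beta d_j/n_j$, this proves (18). ∎

### B. Lower Bounds

*Proof of the lower bounds in Theorem 1 and Corollary 1.* Take $m=n$ and all $d_j=1$. Then $t=n-1$, and the product in (18) is $\binom{n+\beta}n$. This completes Corollary 1 and the case $L=0$ of Theorem 1.

For $L>0$, we slow the system down. Let $0<\alpha<1$, and define
$$
G_\alpha(\lambda)=G\Big(\frac{\lambda-\alpha}{1-\alpha\lambda}\Big),\qquad(Tf)(\lambda)=\frac{\sqrt{1-\alpha^2}}{1-\alpha\lambda}\,f\Big(\frac{\lambda-\alpha}{1-\alpha\lambda}\Big).
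$$
This substitution preserves stability, McMillan degree and (10). A minimal realization $\boldsymbol S_\alpha$ of $G_\alpha$ therefore lies in $\Sigma(n,\kappa)$ and has $L_0=0$.

Identify a signal $u$ with $\sum_ku_k\lambda^k\in L^2(\mathbb T)$. The map $T$ is unitary and maps the signals supported on $k\ge0$ onto themselves. Hence it also preserves those supported on $k<0$. Moreover, $T(Gu)=G_\alpha Tu$.

Shift the input of Lemma 7 so that it ends at time $-1$. Split its output as $y^-+y^+$, supported on $k<0$ and $k\ge0$. By time invariance and density, (3) applies to the square-summable input $Tu$, and gives
$$
\|u\|^2\le\gamma_L(\boldsymbol S_\alpha)^2\Big(\|y^-\|^2+\sum_{k=0}^{L-1}|(Ty^+)_k|^2\Big).
$$
Since $y^+$ is a polynomial, $Ty^+\to0$ locally uniformly in $\mathbb D$ as $\alpha\to1$. Its first $L$ coefficients therefore tend to zero. Hence $\gamma_L(n,\kappa)^2\ge\|u\|^2/\|y^-\|^2=\binom{n+\beta}n$. ∎

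*Proof of Corollary 2(ii).* Take (17) with unit delays, and scale the input of Lemma 7 to unit norm. Define $\theta\in(0,\pi/2)$ by $\sin\theta=\|y_{0:t}\|=\binom{n+\beta}n^{-1/2}$, and put $q=y_{0:t}/\sin\theta$. Consider
$$
G^{(0)}=\begin{bmatrix}G&0\\0&I_p\end{bmatrix},\qquad G^{(1)}=\begin{bmatrix}\cos\theta\,I_p&\sin\theta\,I_p\\-\sin\theta\,I_p&\cos\theta\,I_p\end{bmatrix}G^{(0)} .
$$
Both systems lie in $\Sigma(n,\kappa)$, and their distance is $2\sin(\theta/2)\le\sqrt2\sin\theta$. The input $(u,q\cos\theta)$ to $G^{(0)}$ and the input $(0,q)$ to $G^{(1)}$ give the same output up to time $t$. These inputs are at distance at least $1$, and their norms are at most $\sqrt2$. Any estimate is at distance at least $1/2>\sqrt2/3$ from one of them. ∎

The examples used so far have as many inputs as states. Far fewer inputs suffice to approach the exponent.

**Corollary 3.** For every $0<\beta'<\beta$, there is an integer $R$ with the following property. For infinitely many $n$, some system in $\Sigma(n,\kappa)$ has $m=R\log_2(1+n/R)$ inputs, $m+1$ outputs, $L_0=0$, no invariant zeros, and $\gamma_0(\boldsymbol S)\ge(n/R)^{\beta'/2}$.

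*Proof.* Choose $R>2$ so that $1+\beta x\ge(1-x)^{-\beta'}$ for $0\le x\le2/R$. In (17), use each of the delays $1,2,\dots,2^{i-1}$ exactly $R$ times. Then $m=Ri$ and $n=R(2^i-1)$. For $j>R$ we have $d_j/n_j\le2/R$. The product in (18) is therefore at least $\prod_{j>R}(n_j/n_{j-1})^{\beta'}=(n/R)^{\beta'}$. ∎

For a numerical illustration, let $\kappa=3$ and $n=20$. Every square system in $\Sigma(20,3)$ admits a noise gain of at most $3$. The system (17) with unit delays has no invariant zeros, so the estimator of [5] recovers its input exactly from noise-free outputs. Yet every estimator without delay has a noise gain of at least $\binom{28}{20}^{1/2}>1700$ on this system. Theorem 1 guarantees a gain below $1.4\cdot10^4$ throughout $\Sigma(20,3)$. For twenty inputs, the estimate in [9] exceeds $10^{10}$.

## V. Conclusions and Future Work

We determined how far a margin against unstable invariant zeros controls noisy input reconstruction for stable MIMO systems. At a fixed condition number $\kappa>1$, the worst case of the optimal noise gain grows as $n^{(\kappa^2-1)/2}$, for every fixed delay. An estimator built from exact input-output data attains the optimal gain of each system and accepts any initial guess.

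Three questions remain open. The first is the factor $\min\{n,\beta\}^{1/4}$ between our bounds when both $n$ and $\kappa$ grow. The second is the sharp joint dependence on $n$, $\kappa$ and $m$, since for fixed $m$ and large $n$ the order-independent bound of [9] is smaller than ours. The third is a design that works directly with noisy Hankel matrices, without the intermediate model of Corollary 2.

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[2] J. Shi, Y. Lian, and C. N. Jones, "Data-driven input reconstruction and experimental validation," *IEEE Control Systems Letters*, vol. 6, 2022.

[3] Y. Eun, J. Lee, and H. Shim, "Data-driven inverse of linear systems and application to disturbance observers," *Proc. American Control Conference*, 2023.

[4] P. Moylan, "Stable inversion of linear systems," *IEEE Trans. Automatic Control*, vol. 22, 1977.

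[5] E. Breukelman, T. Shinohara, J. Lee, and H. Sandberg, "Data-driven unknown input reconstruction for MIMO systems with convergence guarantees," arXiv:2604.08018, 2026.

[6] J. Schaa and T. Berger, "Data-based analysis of relative degree and zero dynamics in linear systems," arXiv:2601.05395, 2026.

[7] "A periodic fundamental lemma and exact input reconstruction," arXiv:2612.18256, 2026.

[8] W. Arveson, "Interpolation problems in nest algebras," *J. Functional Analysis*, vol. 20, 1975.

[9] S. Treil and B. D. Wick, "The matrix-valued $H^p$ corona problem in the disk and polydisk," *J. Functional Analysis*, vol. 226, 2005.

[10] S. Treil, "Lower bounds in the matrix corona theorem and the codimension one conjecture," *Geometric and Functional Analysis*, vol. 14, 2004.

[11] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120, 2021.

[12] S. Treil and B. D. Wick, "Analytic projections, corona problem and geometry of holomorphic vector bundles," *J. American Mathematical Society*, vol. 22, 2009.

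[13] G. Talenti, "Elliptic equations and rearrangements," *Ann. Scuola Normale Superiore di Pisa*, vol. 3, 1976.

[14] F. Nicola and P. Tilli, "The Faber–Krahn inequality for the short-time Fourier transform," *Inventiones Mathematicae*, vol. 230, 2022.

[15] A. Kulikov, "Functionals with extrema at reproducing kernels," *Geometric and Functional Analysis*, vol. 32, 2022.

[16] L. M. Silverman, "Inversion of multivariable linear systems," *IEEE Trans. Automatic Control*, vol. 14, 1969.

[17] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Archive for Rational Mechanics and Analysis*, vol. 45, 1972.

[18] A. Koch, J. Berberich, and F. Allgöwer, "Provably robust verification of dissipativity properties from data," *IEEE Trans. Automatic Control*, vol. 67, 2022.

[19] B. Hassibi, A. H. Sayed, and T. Kailath, *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

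[20] R. Osserman, "The isoperimetric inequality," *Bull. American Mathematical Society*, vol. 84, 1978.

[21] B. Bagchi and G. Misra, "Homogeneous operators and projective representations of the Möbius group: A survey," *Proc. Indian Academy of Sciences (Mathematical Sciences)*, vol. 111, 2001.
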